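# Which Counting Lemmas Need a Tower?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intermediate regularity is the graph-theoretic form of multicalibration. We ask which subgraph counts it predicts correctly on most tuples of parts, and determine the size of the partition needed for every properly colored subgraph. There is a gap: either intermediate regularity suffices, with $2^{O(\varepsilon^{-2})}$ parts, or the number of parts must be a tower of height $\Theta(1/\varepsilon)$. When each color may use its own partition, towers of every fixed height appear, and the height is read off from a digraph on the colors. We also characterize intermediate regularity by four-cycle counts and achieve it in polynomial time.

## 1 Introduction

A vertex partition predicts how many copies of a small graph lie across a given tuple of parts: multiply the edge densities. For a Szemerédi partition [Sze78], this prediction is accurate on most tuples, but the number of parts can be a tower [Gow97]. A Frieze–Kannan partition [FK99] has only exponentially many parts, but its guarantee concerns only the total over all tuples. These statements are known as the *local* and *global* counting lemmas [RS10].

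Dwork, Lee, Lin, and Tankala [DLLT23] showed that these two kinds of partition correspond to strict multicalibration and to multiaccuracy. Ordinary multicalibration led them to a third notion, *intermediate regularity*, which also needs only exponentially many parts. They gave no counting lemma for it. We ask what it can count, and whether the counts that it misses really need a tower.

**Calibration on a Pattern.** A *pattern* is a simple graph $H$ with $m\ge1$ edges and a proper coloring $\chi:V(H)\to[r]$. The coloring records which vertices are to be placed in the same part. Given partitions $P_1,\dots,P_r$ of a graph, draw independent parts $Z_a\in P_a$ with probability proportional to size. Then place each $v\in V(H)$ at an independent uniform vertex of $Z_{\chi(v)}$.

The *real outcome* $o^*\in\{0,1\}^{E(H)}$ records which edges of $H$ are present. The *modeled outcome* $\tilde o$ includes each edge independently, with probability equal to the density between its two parts. With $Z=(Z_1,\dots,Z_r)$ and $\delta$ denoting statistical distance, put
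$$\operatorname{err}_H=\delta\big((Z,o^*),(Z,\tilde o)\big).$$
This error is small exactly when the local counting lemma holds for $H$ and its subgraphs.

Let $M_H(\varepsilon)$ be the least $k$ such that every graph has a partition $P_1=\dots=P_r$ with at most $k$ parts and $\operatorname{err}_H\le\varepsilon$. Define $M^*_H(\varepsilon)$ in the same way, but allow the partitions to differ. Both quantities are governed by the digraph $D(H)$ on $[r]$ in which
$$a\to b\quad\text{if some vertex of color $b$ has two neighbors of color $a$.}$$

**From Regularity to Counting.** Our first result covers every pattern.

**Theorem 1.1.** *Fix a pattern $H$.*

*(a) If $H$ has maximum degree one, then $M_H(\varepsilon)=1$.*

*(b) If $H$ has a vertex of degree at least two and $D(H)$ has no arcs, then $M_H(\varepsilon)=2^{\Theta(\varepsilon^{-2})}$. Intermediate regularity attains this bound.*

*(c) If $D(H)$ has an arc, then $M_H(\varepsilon)=\operatorname{tower}(\Theta(1/\varepsilon))$.*

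For example, $2^{O(\varepsilon^{-2})}$ parts suffice to predict the triangle counts of all triples of parts of an $n$-vertex graph, with absolute errors summing to $\varepsilon n^3$. The same holds for any fixed graph whose vertices have distinct colors. This does not improve the removal lemma, since the exceptional triples need not be covered by few pairs of parts.

**Towers of Every Height.** With separate partitions, the gap is replaced by a hierarchy.

**Theorem 1.2.** *Fix a pattern $H$ in which every color appears on a vertex of degree at least two.*

*(a) If $D(H)$ is acyclic and its longest directed path has $h$ arcs, then $M^*_H(\varepsilon)=\exp_{h+1}(\Theta(\varepsilon^{-2}))$.*

*(b) If $D(H)$ has a directed cycle, then $M^*_H(\varepsilon)=\operatorname{tower}(\Theta(1/\varepsilon))$.*

The three proper colorings of the four-cycle already behave differently.

| Coloring | Arcs | $M_H(\varepsilon)$ | $M_H^*(\varepsilon)$ |
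|---|---|---|---|
| $1,2,3,4$ | none | $2^{\Theta(\varepsilon^{-2})}$ | $2^{\Theta(\varepsilon^{-2})}$ |
| $1,2,1,3$ | $1\to2,\ 1\to3$ | $\operatorname{tower}(\Theta(1/\varepsilon))$ | $2^{2^{\Theta(\varepsilon^{-2})}}$ |
| $1,2,1,2$ | $1\to2,\ 2\to1$ | $\operatorname{tower}(\Theta(1/\varepsilon))$ | $\operatorname{tower}(\Theta(1/\varepsilon))$ |

Every $h\ge1$ occurs: color a $5h$-cycle by the blocks $(j,j+1,j,p,q)$ for $j=1,\dots,h$, where $p,q$ are two further colors. Some degree hypothesis is necessary. For a two-edge path, sorting the middle vertex by degree gives $M^*_H(\varepsilon)=O(\varepsilon^{-1/2})$.

Both theorems persist if only the count of $H$ itself must be predicted. The one exception is that in Theorem 1.2(a) we then determine the top of the tower only up to a polynomial (Theorem 5.1).

**From Counting Back to Regularity.** Let $\iota(P)$ be the largest $(S,T)$-irregularity of $P$ in the sense of [DLLT23], divided by $n^2$. We recall the formula in Section 3. Up to a polynomial change in $\varepsilon$, intermediate $\varepsilon$-regularity means $\iota(P)\le\varepsilon$.

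**Theorem 1.3.** *If $H$ is the four-cycle with four colors, then every partition $P$ satisfies*
$$\tfrac12\iota(P)^4\le\operatorname{err}_H\le324\,\iota(P).$$
*A partition with $\iota(P)\le\varepsilon$ and $2^{O(\varepsilon^{-8})}$ parts can be found deterministically in $O(n^5)$ arithmetic operations, uniformly in $\varepsilon$.*

The running time given in [DLLT23] is doubly exponential in $\operatorname{poly}(1/\varepsilon)$, although their partition has a smaller exponent. The use of four-cycles and neighborhoods as witnesses follows [CGW89, ADLRY94].

**Relationship to Prior Work.** Tower lower bounds for regularity were developed in [Gow97, CF12, MS13, FL14]. The closest result to ours is due to Garbe and Hladký [GH24], who showed that making degrees $\varepsilon$-regular in most pairs already needs tower height $\Omega(\varepsilon^{-1/3})$. Their phenomenon is the qualitative reason for Theorem 1.1(c). Our construction for that case uses one-sided increments, as theirs does. From Fox and Lovász [FL14] it takes the stopped random walk and the idea of adding up the splitting of parts over all levels.

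The cylinder lemma [DLR95] gives local counts at exponential cost, but its cells are not the products of fixed vertex partitions. Lower bounds on the scale $2^{\Omega(\varepsilon^{-2})}$ are known for weak regularity [CF12] and for reducing covariance by conditioning (see [JKR18, JSS22]). We need a covariance bound in which the coordinates are also averaged over unknown partitions. Terry [Ter24] classifies the growth of regular partitions by restricting the host. Here the host is arbitrary and the pattern varies.

**Organization.** Section 2 sets up the framework. Section 3 proves the upper bounds and Theorem 1.3. Section 4 proves the lower bounds. Section 5 treats the count of $H$ alone.

**General Notation.** We write $\exp_1(x)=2^x$, $\exp_{j+1}(x)=2^{\exp_j(x)}$, and $\operatorname{tower}(t)=\exp_{\lceil t\rceil}(1)$. Finite sets carry the uniform measure, and $\|\cdot\|$ is the corresponding $L^2$ norm. Implicit constants may depend on the pattern, and $\varepsilon$ is sufficiently small.

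## 2 The Local Counting Framework

**Graphs and Partitions.** A *weighted graph* is a symmetric function $W:V\times V\to[0,1]$. Write $W_y=W(\cdot,y)$, and let $d(A,B)$ be the mean of $W$ on $A\times B$. For a partition $P$, let $P(x)$ be the part containing $x$. The notation $A\sim P$ means $A=P(x)$ for uniform $x$. Let $\Pi_P$ be the orthogonal projection that averages a function over each part. We put
$$W_{P,Q}(x,y)=d(P(x),Q(y)),\qquad \|U\|_\square=\max_{\varphi,\psi:V\to[0,1]}\big|\mathbb E\,\varphi(x)\psi(y)U(x,y)\big|.$$

**Real and Modeled Counts.** Let $x_v\in Z_{\chi(v)}$ be the position of $v$. In a weighted graph, the bits $o^*_{uv}\sim\operatorname{Ber}(W(x_u,x_v))$ are independent given the positions. For $F\subseteq E(H)$, define
$$t_F=\mathbb E\Big[\prod_{uv\in F}W(x_u,x_v)\,\Big|\,Z\Big],\qquad \tilde t_F=\prod_{uv\in F}d(Z_{\chi(u)},Z_{\chi(v)}),\qquad \Delta_F=\mathbb E_Z|t_F-\tilde t_F|.$$
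Given $Z$, the first two quantities are the probabilities that all bits in $F$ equal $1$. Inclusion–exclusion therefore gives
$$\max_F\Delta_F\le\operatorname{err}_H\le3^m\max_F\Delta_F.\tag{1}$$

**Twins and Labels.** *Twins* of $Q$ are two independent uniform vertices $y,y'$ of the same part $B\sim Q$. Each twin is marginally uniform, and
$$\mathbb E_B\operatorname{Cov}_B(\varphi,\psi)=\tfrac12\mathbb E\,(\varphi(y)-\varphi(y'))(\psi(y)-\psi(y')).\tag{2}$$

A *labeling* of a set $X$ is a map $\lambda:X\to\Lambda$ whose fibers have equal size. The *confusion* $\operatorname{conf}(Q)$ of a partition of $X$ is the probability that its twins have different labels. For every function $u$ of the label with $|u|\le2$, we have
$$\|u-\Pi_Qu\|^2\le8\operatorname{conf}(Q),\qquad |Q|\ge(1-\operatorname{conf}(Q))|\Lambda|.\tag{3}$$
The first inequality follows from (2). For the second, given $y\in B$, its twin has the same label with probability at most $|X|/(|\Lambda||B|)$. This bound has expectation $|Q|/|\Lambda|$.

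**Two-Edge Paths.** Suppose that $F$ is a two-edge path whose center uses the partition $Q$. According to whether its ends have different colors or the same color, $\Delta_F$ equals
$$\begin{aligned}\operatorname{cov}(P,R;Q)&=\mathbb E_{A\sim P,\,B\sim Q,\,C\sim R}\big|\operatorname{Cov}_{y\in B}(d(y,A),d(y,C))\big|,\\ \operatorname{var}(P;Q)&=\mathbb E_{A\sim P,\,B\sim Q}\operatorname{Var}_{y\in B}d(y,A),\end{aligned}$$
respectively. Cauchy–Schwarz gives $\operatorname{cov}(P,P;Q)\le\operatorname{var}(P;Q)$. By (2), with $y,y'$ twins of $Q$,
$$\operatorname{var}(P;Q)=\tfrac12\mathbb E\|\Pi_P(W_y-W_{y'})\|^2.\tag{4}$$

**Lemma 2.1.** *(a) If all partitions have at most $k$ parts, then replacing $W$ by $W'$ changes each of $t_F,\tilde t_F$ by at most $mk^2\|W-W'\|_\square$ in expected absolute value.*

*(b) Suppose that each $P'_a$ refines $P_a$ and separates twins of $P_a$ with probability at most $\theta$. Then passing to the $P'_a$ changes $\Delta_F$ by at most $4m\theta$.*

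*Proof.* (a) Replace one edge at a time. An edge with colors $a,b$ costs at most $\|W-W'\|_\square|V|^2/(|Z_a||Z_b|)$. The expectation of $|V|^2/(|Z_a||Z_b|)$ is $|P_a||P_b|$.

(b) Couple $Z'_a\subseteq Z_a$ by choosing both to contain the same uniform vertex. The uniform distributions on them have statistical distance $1-|Z'_a|/|Z_a|$, whose expectation is at most $\theta$. Each of $t_F,\tilde t_F$ is the expectation of a $[0,1]$-valued function of at most $2m$ independent vertices. ∎

**Removing Weights.** Our lower bounds hold for a weighted graph and all its *blow-ups*, which replace every vertex by the same number of copies. Take a large blow-up and sample a simple graph, using the weights as edge probabilities. By Hoeffding's inequality and a union bound, its cut distance from the blow-up tends to zero. Lemma 2.1(a) then transfers the lower bounds to simple graphs.

## 3 Local Counting via Intermediate Regularity

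For partitions $P,Q$, put $f=W-W_{P,Q}$ and define
$$\begin{aligned}\iota(P,Q)&=\max_{\varphi,\psi}\ \mathbb E_{A\sim P,\,B\sim Q}\big|\mathbb E_{x\in A,\,y\in B}\,\varphi(x)\psi(y)f(x,y)\big|,\\ \kappa(P,Q)&=\max_{\varphi}\ \mathbb E_{A\sim P}\,\mathbb E_{y\in V}\big|\mathbb E_{x\in A}\,\varphi(x)f(x,y)\big|.\end{aligned}$$
The maxima are over $[0,1]$-valued functions, and by convexity they are attained at indicators. The quantity in Theorem 1.3 is $\iota(P)=\iota(P,P)$.

In $\iota$, both tests are fixed before the parts are drawn. In $\kappa$, the test on $y$ may depend on the part containing $x$. We show that this dependence is needed only along the arcs of $D(H)$.

### 3.1 The Counting Lemma

**Lemma 3.1.** *Suppose that $D(H)$ is acyclic, that $\iota(P_a,P_b)\le\gamma$ for all $a\ne b$, and that $\kappa(P_a,P_b)\le\gamma$ for every arc $a\to b$. Then $\Delta_F\le m\gamma$ for all $F$.*

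*Proof.* Pass from $t_F$ to $\tilde t_F$ by replacing one edge weight at a time with its density. Consider the step for an edge $uv$. Name its ends so that, with $a=\chi(u)$ and $b=\chi(v)$, there is no arc $b\to a$.

Fix $Z$ and all positions other than $x_u,x_v$. The change has absolute value at most
$$\big|\mathbb E_{x\in Z_a,\,y\in Z_b}\,\varphi(x)\psi(y)\big(W(x,y)-d(Z_a,Z_b)\big)\big|,\tag{5}$$
where $\varphi$ and $\psi$ are the products of the other unreplaced weights at $u$ and $v$.

All neighbors of $u$ other than $v$ have colors outside $\{a,b\}$. Hence the random function $\varphi$ is independent of $(Z_a,Z_b)$. If $a\to b$ is not an arc, then the pair $(\varphi,\psi)$ is independent of $(Z_a,Z_b)$ for the same reason. In that case (5) has expectation at most $\iota(P_a,P_b)$.

If $a\to b$ is an arc, move the absolute value inside the expectation over $y$ and discard $\psi$. The expectation is then at most $\kappa(P_a,P_b)$. ∎

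### 3.2 The Number of Parts

We use the usual energy increment. Suppose that $P',Q'$ refine $P,Q$. Suppose also that some $g:V^2\to[-1,1]$ is constant on products of their parts and satisfies $\langle g,W-W_{P,Q}\rangle>\gamma$. Then
$$\|W_{P',Q'}\|^2-\|W_{P,Q}\|^2=\|W_{P',Q'}-W_{P,Q}\|^2>\gamma^2.$$
This applies to the following two refinements.

- If $\mathbf 1_S,\mathbf 1_T$ witness $\iota(P,Q)>\gamma$, refine $P$ by $S$ and $Q$ by $T$. Take $g=\pm\mathbf 1_{S\times T}$, with the appropriate sign on each old pair of parts.
- If $\mathbf 1_S$ witnesses $\kappa(P,Q)>\gamma$, let $\sigma_A(y)\in\{\pm1\}$ be the sign of $\mathbb E_{x\in A}\mathbf 1_S(x)f(x,y)$. Refine $P$ by $S$, and refine $Q$ by all $|P|$ functions $\sigma_A$. Take $g(x,y)=\mathbf 1_S(x)\sigma_{P(x)}(y)$.

For a single partition, we refine by both $S$ and $T$. As in [DLLT23], it follows that every $P$ has a refinement $Q$ with
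$$|Q|\le4^{1/\gamma^2}|P|,\qquad \|W-W_{Q,Q}\|_\square\le\iota(Q)\le\gamma.\tag{6}$$

*Proof of the upper bounds in Theorems 1.1 and 1.2.* In Theorem 1.1(a), the edges are vertex-disjoint, so the real and modeled outcomes have the same law. Theorem 1.1(b) follows from (1), (6), and Lemma 3.1, with $\gamma=\varepsilon/(m3^m)$.

For Theorem 1.2(a), use the same $\gamma$. Start from trivial partitions and refine until the hypotheses of Lemma 3.1 hold. Each step increases $\sum_{a<b}\|W_{P_a,P_b}\|^2$ by at least $\gamma^2$, so there are at most $\tau=\lceil r^2/\gamma^2\rceil$ steps.

Let $k_b$ be the final size of $P_b$. If $b$ has no incoming arc, then $k_b\le2^\tau$. Otherwise,
$$k_b\le2^{\tau\max_{a\to b}k_a}.$$
Suppose that the longest path ending at $b$ has $j$ arcs. Using $2\tau\le2^\tau$, induction gives $2\tau k_b\le\exp_{j+1}(2\tau)$, as required.

It remains to show that $M^*_H\le M_H\le\operatorname{tower}(O(1/\varepsilon))$ for every pattern. We use two scales, as in [AFKS00, Tao06]. Starting from the trivial partition $P$, choose $Q$ by (6) with $\gamma=\varepsilon/|P|^2$. If $\|W_{Q,Q}-W_{P,P}\|^2>\varepsilon$, replace $P$ by $Q$ and repeat. There are at most $1/\varepsilon$ replacements, and each increases $|P|/\varepsilon$ at most doubly exponentially. Thus $|P|\le\operatorname{tower}(O(1/\varepsilon))$ at the end.

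We now bound $\Delta_F$ for $P$. Replacing $W$ by $W_{Q,Q}$ preserves $\tilde t_F$ and changes $t_F$ by at most $m\varepsilon$ on average, by Lemma 2.1(a). For $\alpha_e,\beta_e\in[0,1]$, Taylor's theorem gives
$$\Big|\prod_{e\in F}\beta_e-\prod_{e\in F}\alpha_e-\sum_{e\in F}(\beta_e-\alpha_e)\prod_{e'\in F\setminus\{e\}}\alpha_{e'}\Big|\le m\sum_{e\in F}(\beta_e-\alpha_e)^2.$$
Take $\alpha_{uv}=W_{P,P}(x_u,x_v)$ and $\beta_{uv}=W_{Q,Q}(x_u,x_v)$. The linear terms have mean zero given $Z$. Each pair $(x_u,x_v)$ is uniform on $V^2$, so the right side has expectation at most $m^2\varepsilon$. Hence $\Delta_F\le(m+m^2)\varepsilon$, and rescaling $\varepsilon$ finishes the proof. ∎

### 3.3 A Converse and an Algorithm

*Proof of Theorem 1.3.* Lemma 3.1 and (1) give $\operatorname{err}_H\le4\cdot3^4\,\iota(P)$.

For the converse, let $f=W-W_{P,P}$. Write $\iota(P)=\mathbb E\,\varphi(x)\psi(y)g(x,y)$, where $g=\pm f$ on each pair of parts. Two applications of Cauchy–Schwarz give
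$$\iota(P)^4\le\mathbb E\,g(x,y)g(x',y)g(x,y')g(x',y')\le\mathbb E_Z\Big|\mathbb E\Big[\prod_{uv\in E(H)}f(x_u,x_v)\,\Big|\,Z\Big]\Big|.$$
Given $Z$, consider the $[-1,1]$-valued statistic $\prod_{uv}\big(o_{uv}-d(Z_{\chi(u)},Z_{\chi(v)})\big)$. Its mean on real outcomes is the inner expectation above, and its mean on modeled outcomes is zero. Thus $\iota(P)^4\le2\operatorname{err}_H$.

For this pattern and a simple graph, each test in (5) is the indicator of $V$ or of a vertex neighborhood. The algorithm checks these $(n+1)^2$ pairs of tests. It refines $P$ whenever one of them has irregularity greater than $\gamma=\varepsilon^4/648$.

On termination, the proof of Lemma 3.1 gives $\operatorname{err}_H\le324\gamma$, and so $\iota(P)\le\varepsilon$. Each refinement strictly increases the number of parts and at most quadruples it. There are at most $\min(n,\gamma^{-2})$ refinements, and each round takes $O(n^4)$ operations. ∎

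## 4 Lower Bounds from Two-Edge Paths

The lower bounds use only the two-edge paths of $H$. They follow from the next two statements.

**Theorem 4.1.** *For every $h\ge0$ there is $c>0$ such that, for all small $\varepsilon$, some weighted graph and all its blow-ups have the following property. Let $\mathcal F$ be a family of partitions such that each $Q\in\mathcal F$ satisfies $\operatorname{cov}(P,R;Q)\le\varepsilon$ for some $P,R\in\mathcal F$. If $Q_0,\dots,Q_h\in\mathcal F$ satisfy $\operatorname{var}(Q_{j-1};Q_j)\le\varepsilon$ for $1\le j\le h$, then $|Q_h|\ge\exp_{h+1}(c\varepsilon^{-2})$.*

**Theorem 4.2.** *There is $c>0$ such that, for all small $\varepsilon$, some weighted graph and all its blow-ups have the following property. Let $\mathcal F$ be a family of partitions such that each $Q\in\mathcal F$ satisfies $\operatorname{var}(P;Q)\le\varepsilon$ for some $P\in\mathcal F$. Then every member of $\mathcal F$ has at least $\operatorname{tower}(c/\varepsilon)$ parts.*

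*Proof of the lower bounds in Theorems 1.1 and 1.2.* By (1), every two-edge path $F$ has $\Delta_F\le\varepsilon$. For Theorem 1.1, take $\mathcal F=\{P\}$. Apply Theorem 4.1 with $h=0$ in case (b), and Theorem 4.2 in case (c).

For Theorem 1.2(a), take $\mathcal F=\{P_1,\dots,P_r\}$. Every color is the center of a two-edge path, and $\operatorname{cov}(P,P;Q)\le\operatorname{var}(P;Q)$. Theorem 4.1 therefore applies along a longest path of $D(H)$. For Theorem 1.2(b), apply Theorem 4.2 to the partitions of the colors on a directed cycle. ∎

In both constructions, the labels at one level are codewords whose coordinates are the labels at the previous level. If one partition separates the coordinates, a small counting error forces another to separate the codewords.

### 4.1 Towers of Fixed Height

To obtain the exponent $\varepsilon^{-2}$, we need a code of length $N$ in which confusing any codewords creates average covariance of order $N^{-1/2}$. We find it in an eigenspace of a Hadamard matrix.

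For $N=2^k\ge2$, let $\mathsf H$ be the matrix $((-1)^{i\cdot j})_{i,j\in\{0,1\}^k}$. It is symmetric, has trace zero, and satisfies $\mathsf H^2=NI$. Hence its $\sqrt N$-eigenspace $\mathcal E$ has dimension $N/2$. We use Vaaler's theorem [Vaa79]: every $t$-dimensional linear subspace meets $[-1,1]^N$ in a set of $t$-dimensional volume at least $2^t$.

**Lemma 4.3.** *For every even $N'\le2^{N/2}$, there is a set $\Lambda'\subseteq\mathcal E\cap[-1,1]^N$ of size $N'$, closed under negation, such that $\|w-w'\|\ge1/6$ for distinct $w,w'\in\Lambda'$.*

*Proof.* Take a maximal symmetric set $\Gamma$ of nonzero points of the section such that $\Gamma\cup\{0\}$ is $1/6$-separated. Euclidean balls of radius $\sqrt N/6$ about $\Gamma\cup\{0\}$ cover the section, since an uncovered point could be added together with its negative. In dimension $t=N/2$, each ball has volume at most $(2\pi eN/(36t))^{t/2}<1$. Thus $|\Gamma|+1>2^{N/2}$, and we may pass to a symmetric subset of size $N'$. ∎

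Let $X$ be labeled by $[N]$ and $Y$ by $\Lambda'$. Let $U(x,y)$ be coordinate $\lambda(x)$ of the word $\lambda(y)$. Define $\operatorname{var}$ and $\operatorname{cov}$ for $U$ by the same formulas as for $W$.

**Lemma 4.4.** *If $P,R$ are partitions of $X$ with confusion at most $10^{-4}$, then every partition $Q$ of $Y$ satisfies*
$$\operatorname{conf}(Q)\le128\operatorname{var}(P;Q),\qquad \operatorname{conf}(Q)\le144\sqrt N\operatorname{cov}(P,R;Q).$$

*Proof.* For twins $y,y'$ of $Q$, put $u=U_y-U_{y'}$. If their labels agree, then $u=0$. Otherwise $\|u\|\ge1/6$. By (3), in either case,
$$\|u-\Pi_Pu\|\le\|u\|/4,\qquad\|u-\Pi_Ru\|\le\|u\|/4.$$
So $\|\Pi_Pu\|\ge1/8$ whenever the labels differ, and (4) gives the first claim.

For the second claim, define an operator on $L^2(X)$ by
$$(\mathsf T\varphi)(x)=\sqrt N\,\mathbb E_{x'}\mathsf H(\lambda(x),\lambda(x'))\varphi(x').$$
It acts as $\mathsf H/\sqrt N$ on functions of the label and vanishes on their orthogonal complement. Therefore $\|\mathsf T\|=1$ and $\mathsf Tu=u$. It follows that
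$$\langle\Pi_Pu,\mathsf T\Pi_Ru\rangle=\|u\|^2-\langle u-\Pi_Pu,u\rangle-\langle\Pi_Pu,\mathsf T(u-\Pi_Ru)\rangle\ge\tfrac12\|u\|^2.$$
Let $\sigma(A,C)\in[-1,1]$ be the mean of $\mathsf H(\lambda(x),\lambda(x'))$ on $A\times C$. Bound each absolute covariance below by $\sigma(A,C)$ times the covariance. Then (2) gives
$$\operatorname{cov}(P,R;Q)\ge\frac{\mathbb E\langle\Pi_Pu,\mathsf T\Pi_Ru\rangle}{2\sqrt N}\ge\frac{\operatorname{conf}(Q)}{144\sqrt N}.\qquad∎$$

*Proof of Theorem 4.1.* Put $L=h+2$. Choose powers of two
$$N_0\in[\varepsilon^{-1/4},2\varepsilon^{-1/4}],\qquad N_1\in[c_1\varepsilon^{-2},2c_1\varepsilon^{-2}],$$
and set $N_{j+1}=2^{N_j/2}$ for $j\ge1$. We choose $c_1$ below. Implicit constants in this proof depend only on $h$.

The vertex set consists of layers $X_0,\dots,X_L$ of equal size. Label $X_0$ by $[N_0]$. Label $X_{j+1}$ by a code of size $N_{j+1}$ from Lemma 4.3, with coordinates indexed by the labels of $X_j$. Let $U$ be the symmetric function given by the kernel of Lemma 4.4 between consecutive layers, and zero elsewhere. Put $g=1+\lambda/N_0$ on $X_0$, and $g=4j$ on $X_j$ for $j\ge1$. Define
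$$W(x,y)=\frac{g(x)+g(y)+U(x,y)}K\in[0,1],\qquad K=8L+1.$$
Every blow-up has the same form.

*Separating the layers.* Let $\deg(y)=d(y,V)$. Removing the absolute value in the definition of $\operatorname{cov}$ shows that every $Q\in\mathcal F$ satisfies
$$\mathbb E_{B\sim Q}\operatorname{Var}_B(\deg)\le\varepsilon.\tag{7}$$
We have $|\mathbb E_xU(x,y)|\le1$. This mean vanishes for $y\in X_0$, because the code is closed under negation. So degrees in different layers differ by at least $1/K$. By (2) and (7), twins lie in different layers with probability $O(\varepsilon)$.

Refine every member of $\mathcal F$ by the layers. Inequality (7) persists. By Lemma 2.1(b), the hypotheses persist with $O(\varepsilon)$ in place of $\varepsilon$.

Now condition the center of a path to lie in $X_{j+1}$ and its ends to lie in $X_j$. This event has constant probability, and $g$ is constant on $X_{j+1}$. Hence the hypotheses hold, with error $O(\varepsilon)$, for $U$ between each pair of consecutive layers.

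*Separating the labels.* Let $\operatorname{conf}_j$ denote confusion on $X_j$. Different labels in $X_0$ give degrees differing by at least $1/(KN_0)$. We apply (7), and then the covariance bound of Lemma 4.4 twice. For all $Q\in\mathcal F$, this gives in turn
$$\operatorname{conf}_0(Q)=O(N_0^2\varepsilon),\qquad\operatorname{conf}_1(Q)=O(\sqrt{N_0}\,\varepsilon),\qquad\operatorname{conf}_2(Q)=O(\sqrt{N_1}\,\varepsilon).$$
Each bound is at most $10^{-4}$ when $c_1$ and $\varepsilon$ are small, which justifies the next application.

The variance bound of Lemma 4.4 now gives $\operatorname{conf}_{j+2}(Q_j)=O(\varepsilon)$ for $j=1,\dots,h$ in turn. By (3), the original partition $Q_h$ has at least $N_L/2$ parts meeting $X_L$. Since $N_{j+1}/4\ge2^{N_j/4}$ for $j\ge1$, this number is at least $\exp_{h+1}(N_1/4)$. ∎

### 4.2 Towers of Height $1/\varepsilon$

To reach $s=\Theta(1/\varepsilon)$ levels, we place all of them on the same vertices, each with amplitude of order $s^{-1/2}$. We need codes for which the later levels cannot cancel the earlier ones.

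**Lemma 4.5.** *For every sufficiently large power of two $N$, there is a set $\Lambda'\subseteq\{\pm1\}^N$ of size $N'=2^{N/64}$, closed under negation, such that:*

*(a) the coordinates of each word sum to zero;*

*(b) distinct words differ in at least $N/4$ coordinates;*

*(c) $\mathbb E_{w\in\Lambda'}\big(\sum_i c_iw(i)\big)^2\le4\sum_ic_i^2$ for all $c\in\mathbb R^N$.*

*Proof.* Draw $N'/2$ independent uniform words $w\in\{\pm1\}^{N/2}$, and take all the words $\pm(w,-w)$. Property (a) is immediate. By Hoeffding's inequality, the probability that some two sampled words have dot product exceeding $N/4$ in absolute value is at most $2(N')^2e^{-N/16}=o(1)$. This gives (b).

Except with probability at most $2N^2e^{-N'/(4N^2)}=o(1)$, all off-diagonal entries of the average of the matrices $ww^{\mathsf T}$ are at most $1/N$ in absolute value. That average then has operator norm at most $2$. Doubling the words doubles this bound, which gives (c). ∎

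*Proof of Theorem 4.2.* Let $N_0$ be a large absolute constant that is a power of two. Put $\Lambda_0=[N_0]$, and obtain $\Lambda_{j+1}\subseteq\{\pm1\}^{\Lambda_j}$ from Lemma 4.5. Write $N_j=|\Lambda_j|$. We choose $N_0$ so that
$$32\sum_{0\le j<i}\sqrt{N_0\cdots N_j/N_i}\le\frac1{128}.\tag{8}$$
This is possible: for large $N_0$ we have $N_0\cdots N_j\le N_j^2$ and $i\le N_{i-1}$, so the sum is at most $\sum_{N\ge N_0}N^22^{-N/128}$.

Put $K=2N_0+1$ and $s=\lfloor(128(160K)^2\varepsilon)^{-1}\rfloor$. Let $V$ be any set labeled by $\Lambda_0\times\dots\times\Lambda_s$, and write $(x_0,\dots,x_s)$ for the label of $x$. For $0\le j<s$, define
$$G_j(x,y)=y_{j+1}(x_j)+x_{j+1}(y_j),\qquad a_j=\mathbf 1\Big[\,\Big|\sum_{\ell<i}G_\ell\Big|\le8\sqrt s\ \text{ for all }i\le j\Big].$$
The function $a_j$ is symmetric and depends only on coordinates $0,\dots,j$ of its two arguments. Let $Y_j=a_jG_j$ and $Y=\sum_jY_j$. The stopping rule ensures that $|Y|\le10\sqrt s$, so
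$$W(x,y)=\frac1K\Big(x_0+y_0+\frac{Y(x,y)}{40\sqrt s}\Big)$$
is a weighted graph. Every blow-up has the same form.

*The sum rarely stops.* Fix $y$ and let $x$ be uniform. Each of the sequences $(y_{j+1}(x_j))_j$ and $(x_{j+1}(y_j))_j$ consists of independent uniform signs. Kolmogorov's maximal inequality, applied to each with threshold $4\sqrt s$, gives
$$\Pr_x[a_j(x,y)=0]\le1/8.\tag{9}$$

*Later levels have small projections.* Let $\varphi\in L^2(V)$, and fix $y_0,\dots,y_i$. Then
$$\mathbb E_x\,\varphi(x)a_i(x,y)\,y_{i+1}(x_i)=\sum_{\ell\in\Lambda_i}c_\ell\,y_{i+1}(\ell),\qquad c_\ell=\mathbb E_x\,\varphi(x)a_i(x,y)\mathbf 1[x_i=\ell].$$
Cauchy–Schwarz gives $\sum_\ell c_\ell^2\le\|\varphi\|^2/N_i$. By Lemma 4.5(c), the kernel $a_i(x,y)y_{i+1}(x_i)$ therefore has operator norm at most $2/\sqrt{N_i}$. Adding its transpose shows that $Y_i$ has operator norm at most $4/\sqrt{N_i}$.

For a partition $P$, let $\Pi_{P,j}$ be the orthogonal projection onto
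$$\{\Pi_P\varphi:\ \varphi\text{ depends only on }x_0,\dots,x_j\}.$$
This space has dimension at most $N_0\cdots N_j$. Summing over an orthonormal basis gives
$$\mathbb E_y\|\Pi_{P,j}Y_i(\cdot,y)\|^2\le16\,N_0\cdots N_j/N_i.$$
Call $y$ *good for $P$* if $\sum_{i>j}\|\Pi_{P,j}Y_i(\cdot,y)\|\le1/8$ for every $j$. By Markov's inequality and (8), all but a $1/128$ fraction of vertices are good for $P$.

*Separating the labels.* Let $\operatorname{conf}_t$ denote confusion with respect to $(x_0,\dots,x_t)$. We prove by induction on $t\le s$ that $\operatorname{conf}_t(Q)\le1/32$ for all $Q\in\mathcal F$.

Fix $Q$, and choose $P\in\mathcal F$ with $\operatorname{var}(P;Q)\le\varepsilon$. We claim that if $y,y'$ are good for $P$ and differ in one of the coordinates $0,\dots,t$, then
$$\|\Pi_P(W_y-W_{y'})\|\ge\frac1{160K\sqrt s}.\tag{10}$$
If $y_0\ne y'_0$, the mean of $W_y-W_{y'}$ has absolute value at least $1/(2K)$, and (10) follows.

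Otherwise, let $j+1\le t$ be the first coordinate in which they differ. Then
$$Y(\cdot,y)-Y(\cdot,y')=u+\sum_{i>j}\big(Y_i(\cdot,y)-Y_i(\cdot,y')\big),\qquad u(x)=a_j(x,y)\big(y_{j+1}(x_j)-y'_{j+1}(x_j)\big).$$
Lemma 4.5(b) and (9) give $\|u\|^2\ge4(1/4-1/8)=1/2$. The function $u$ depends only on $x_0,\dots,x_j$, and $\operatorname{conf}_j(P)\le1/32$ by induction. Thus (3) gives $\|\Pi_Pu\|^2\ge1/4$.

The range of $\Pi_{P,j}$ lies in that of $\Pi_P$ and contains $\Pi_Pu$, so $\Pi_{P,j}u=\Pi_Pu$. Since both vertices are good,
$$\|\Pi_P(Y(\cdot,y)-Y(\cdot,y'))\|\ge\|\Pi_{P,j}(Y(\cdot,y)-Y(\cdot,y'))\|\ge\tfrac12-\tfrac18-\tfrac18=\tfrac14.$$
This proves (10).

Apply (10) to twins of $Q$, each of which is uniform. By (4) and the choice of $s$,
$$\operatorname{conf}_t(Q)\le\tfrac2{128}+2(160K)^2s\varepsilon\le\tfrac1{32}.$$
This completes the induction. By (3), $|Q|\ge N_s/2$. Since $N_{j+1}/128\ge2^{N_j/128}$, this is at least $\operatorname{tower}(s)$. ∎

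## 5 Counting a Single Subgraph

So far, a partition has had to predict the counts of all subgraphs of $H$. If only the count of $H$ matters, errors from different subgraphs might cancel. We show that cancellation does not lower the height of the tower.

**Theorem 5.1.** *Replace the requirement $\operatorname{err}_H\le\varepsilon$ by $\Delta_{E(H)}\le\varepsilon$. Then Theorems 1.1 and 1.2(b) remain true. In the setting of Theorem 1.2(a), the required number of parts lies between $\exp_{h+1}(\Omega(\varepsilon^{-2/3}))$ and $\exp_{h+1}(O(\varepsilon^{-2}))$.*

For a bipartite graph $J$ and $f:A\times B\to\mathbb R$, let $t(J,f)$ be the expected product of $f$ over the edges, with the two sides placed independently in $A$ and $B$. We use the following inequality of Lovász [Lov10, Lemma 2.22, with Proposition 2.1 and Corollary 2.7]. If $J$ has minimum degree at least two and girth $g$, and $|f|\le1$, then $|t(J,f)|\le t(C_g,f)$. By homogeneity, for $|f|\le\eta$,
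$$|t(J,f)|\le\eta^{|E(J)|-g}\,t(C_g,f).\tag{11}$$
The next lemma is Lovász's proof of the local Sidorenko inequality, with the variance term retained.

**Lemma 5.2.** *Let $J$ be bipartite with at most $m$ edges, and suppose that a vertex on its $B$-side has degree at least two. If $\mathbb Ef=0$ and $|f|\le2^{-m-1}$, then*
$$t(J,1+f)\ge1+\tfrac12\operatorname{Var}_{y\in B}\mathbb E_{x\in A}f(x,y).$$

*Proof.* Put $\eta=2^{-m-1}$. Expand $t(J,1+f)-1$ as the sum of $t(J',f)$ over nonempty edge sets $J'$. The terms for two-edge paths and for cycles are nonnegative. Their sum $\Sigma$ is at least the stated variance. It suffices to bound every other term by $\eta\Sigma$ in absolute value.

If a component of $J'$ is a single edge, the term vanishes. Otherwise, averaging over a leaf gives a function of its neighbor whose squared norm is at most $\Sigma$. There are three cases.

- If $J'$ has at least two leaves, it has a third edge. Cauchy–Schwarz gives the bound $\eta\Sigma$.
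- If $J'$ has no leaves, it has more edges than its girth, and (11) gives the bound.
- If $J'$ has exactly one leaf, it has finite girth $g$. Delete the leaf and glue two copies of the remainder at the leaf's neighbor. The resulting graph $J''$ has minimum degree at least two, girth $g$, and at least $2g$ edges. By Cauchy–Schwarz and (11), $t(J',f)^2\le\Sigma\,t(J'',f)\le\eta^g\Sigma^2$. ∎

Next we enlarge the host, so that the count of $H$ reveals its two-edge paths. Given $W$ on $V$, let $\widehat V$ consist of two copies $V^1,V^2$ of $V$ and a set $V^0$ of size $2|V|$. Put $w=2^{-i}$ on $V^i$, and define
$$\widehat W(x,y)=\begin{cases}w(x)w(y)(1-\eta W(x,y))&\text{if one vertex is in $V^1$ and the other is in $V^2$},\\ w(x)w(y)&\text{otherwise.}\end{cases}$$
For a partition $P$ of $\widehat V$, regard its restrictions $P^1,P^2$ to the two copies as partitions of $V$.

**Lemma 5.3.** *Let $\eta$ be at most a small constant depending on $H$. Suppose that $P_1,\dots,P_r$ satisfy $\Delta_{E(H)}\le\varepsilon$ in $\widehat W$. Suppose also that each of them equals $P_b$ for some color $b$ that appears on a vertex of degree at least two. Then the following hold in $W$, for $\{i,j\}=\{1,2\}$.*

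*(a) For every arc $a\to b$, we have $\operatorname{var}(P_a^j;P_b^i)=O(\varepsilon/\eta^2)$.*

*(b) For every path of $H$ colored $a,b,c$ with $a\ne c$, we have $\operatorname{cov}(P_a^j,P_c^j;P_b^i)=O(\varepsilon/\eta^2+\eta)$. If $D(H)$ has no arcs, the term $\eta$ can be omitted.*

*Proof.* Write $t,\tilde t$ for the real and modeled counts of $H$ in $\widehat W$. We first show that the partitions nearly separate $V^0,V^1,V^2$. Put $I_a=\mathbb E\operatorname{Var}_{Z_a}(w)$. By hypothesis, the maximum of the $I_a$ is attained at a color $b$ that appears on a vertex of degree at least two.

For the weighted graph $w(x)w(y)$, the real count minus the modeled count is
$$\prod_{v}\mathbb E_{Z_{\chi(v)}}\big[w^{\deg_H v}\big]-\prod_v\big(\mathbb E_{Z_{\chi(v)}}w\big)^{\deg_H v}\ge c_0\operatorname{Var}_{Z_b}(w),$$
for some $c_0=c_0(H)>0$. Here we use Jensen's inequality at every vertex, and strong convexity on $[1/4,1]$ at the chosen vertex of color $b$.

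Let $q_a$ be the fraction of $Z_a$ outside $V^0$. Every edge of $H$ has an end whose color is not $b$, so
$$t-\tilde t\ge c_0\operatorname{Var}_{Z_b}(w)-2m\eta\sum_{a\ne b}q_a.$$
Since $\mathbb Eq_a=1/2$, the event that $q_a\le3/4$ for all $a\ne b$ has probability at least $3^{-r}$. It is independent of $Z_b$. On this event, $\operatorname{Var}_{Z_a}(w)\ge q_a(1-q_a)/4\ge q_a/16$ for $a\ne b$. Integrating over it gives
$$\varepsilon\ge(c_03^{-r}-32mr\eta)I_b.$$
Thus every $I_a$ is $O(\varepsilon)$. By (2) and Lemma 2.1(b), we may refine all partitions by $V^0,V^1,V^2$ and retain $\Delta_{E(H)}=O(\varepsilon)$. This bound also survives conditioning on which of the three sets contains each $Z_a$, since each such event has probability at least $4^{-r}$.

(a) Now let $a\to b$ be any arc. Place $Z_a$ in $V^j$, $Z_b$ in $V^i$, and all other parts in $V^0$. Only the edges between colors $a$ and $b$ have nonconstant weights. Apply Lemma 5.2 to these edges, with $f=-\eta(W-d)/(1-\eta d)$, where $d$ is the density of $W$ on $Z_a\times Z_b$. We obtain
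$$t-\tilde t\ge\Omega(\eta^2)\operatorname{Var}_{y\in Z_b}d(y,Z_a).$$
Averaging proves (a).

(b) Place $Z_a,Z_c$ in $V^j$, $Z_b$ in $V^i$, and all other parts in $V^0$. Let $J$ consist of the edges joining color $b$ to colors $a$ and $c$. Expanding in $\eta$ shows that $t-\tilde t$ is a positive constant times
$$\eta^2\sum_F(t_F-\tilde t_F)+O(\eta^3).$$
Here $F$ ranges over the two-edge paths of $J$, whose counts are taken in $W$. Single edges and pairs of disjoint edges contribute zero.

By (a), paths whose ends have the same color contribute $O(\varepsilon)$ in expectation. Every other path is colored $a,b,c$ and contributes the same covariance $\xi$. Hence $\eta^2\,\mathbb E|\xi|=O(\varepsilon+\eta^3)$.

If $D(H)$ has no arcs, then $J$ is a disjoint union of single edges and $k\ge1$ paths colored $a,b,c$. Put $z=(1-\eta d(Z_a,Z_b))(1-\eta d(Z_c,Z_b))$. Then
$$|t-\tilde t|=\Theta(1)\cdot\big|(z+\eta^2\xi)^k-z^k\big|=\Omega(\eta^2|\xi|),$$
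because both bases are at least $1/4$. This gives the sharper bound. ∎

*Proof of Theorem 5.1.* The upper bounds follow from (1). For the lower bounds, form $\widehat W$ from the weighted graph of Theorem 4.1 or 4.2, with the error parameter supplied by Lemma 5.3. This construction commutes with blow-ups.

Repeat the deduction at the start of Section 4, with each partition $P$ replaced in $\mathcal F$ by the two partitions $P^1,P^2$. Along a path of $D(H)$, alternate between the two copies.

For Theorems 1.1 and 1.2(b), take $\eta$ constant, so that the required hypotheses hold with error $O(\varepsilon)$. For Theorem 1.2(a), take $\eta=\varepsilon^{1/3}$, so that they hold with error $O(\varepsilon^{1/3})$. ∎
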